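\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of a Corrected Achievability Bound for Noisy Frequency-based Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a noisy frequency-based channel, a pool of $ng_n$ items of $n$ types is sampled $nr_n$ times, and each sample is read through a Markov kernel $W$. For well-conditioned kernels, Gerzon, Shomorony and Weinberger stated the achievable rate $\frac12\log r_n-\Psi(r_n/g_n)+\frac1{2n}\log\det WW^\top-o(1)$, where $\Psi(\mu)$ is the entropy of a geometric law of mean $\mu$. We give a short proof of this bound with $\Psi(r_n/g_n)$ replaced by $c_0=\frac12\log(2\pi/e)$. We assume only that $r_n=\Theta(g_n)\to\infty$, that $\log g_n=o(n)$, and that the largest column sum of $W$ is $o(n)$. The stated theorem follows whenever $\liminf r_n/g_n\ge\mu_0\approx0.1373$. Below this threshold it is false in general: a converse for symmetric substitution noise shows that $c_0$ cannot be lowered. The achievability proof uses uniformly random codewords, a Euclidean distance decoder, a second moment computation and a Gaussian integral.
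\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

When DNA molecules are too short to carry an index, a message can still be written in the number of copies of each molecule. The reader draws molecules at random and estimates these numbers from a histogram. Shomorony and Heckel \cite[Sec.~7.3]{SH} conjectured how much information can be stored in this way. Gerzon, Shomorony and Weinberger \cite{GSW25} introduced the frequency-based channel to study the question, and proved the conjecture for part of the range of molecule lengths. Tamir, Weinberger and Guill\'en i F\`abregas \cite{TWG25} covered the whole range, using random codewords obtained by rounding Dirichlet vectors. These results concern noiseless reading.

Noisy reading was taken up in \cite{GSW26}. Its main theorem states that a noise kernel $W$ lowers the achievable rate of \cite{GSW25} by at most $-\frac1{2n}\log\det WW^\top$. The argument passes to a Poisson channel, applies Feinstein's bound, and controls the information density with the Bobkov--Ledoux and Talagrand inequalities. We know of no other argument for general kernels. Two later works treat special kernels with structured codes. In \cite{TWG26}, an inner code for a symmetric sequencing channel turns reading errors into erasures. Su, Wang and Guruswami \cite{SWG} give a low-complexity Fourier scheme for quaternary symmetric noise. It attains the determinant term, up to a further loss per type that is linear in the molecule length.

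\subsection{Contribution}

We set out to simplify the proof of \cite[Thm.~2]{GSW26}. That theorem turns out to be false when the number of samples is a small fraction of the pool size, so it cannot be proved exactly as stated. We prove it for precisely those sampling ratios at which it is true, and give a corrected form that holds at every ratio.

The corrected bound (Theorem~\ref{thm:ach}) has the constant loss $c_0\approx0.419$ in place of $\Psi(r_n/g_n)$, and needs weaker assumptions. It is at least as strong as the stated bound when $r_n/g_n\ge\mu_0\approx0.1373$. For instance, at $r_n=g_n$ the loss in \cite{GSW26} is $\Psi(1)\approx1.386$. A separate converse (Theorem~\ref{thm:conv}) supplies counterexamples for all smaller ratios. It plays no part in the achievability proof.

That proof compares two counts. There are about $(eg_n)^n$ inputs. The output lies within distance about $\sqrt{nr_n}$ of its mean, and the possible means belong to a lattice whose covolume is proportional to $\sqrt{\det WW^\top}$. Dividing the number of inputs by the number of lattice points in a ball gives the rate. We need no Poissonization, entropy estimates, truncation or rounding of the input law, or exponential concentration inequalities.

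The ingredients are classical. Euclidean decoding under non-Gaussian noise goes back at least to Lapidoth \cite{Lap}. Gaussian weights were used to count lattice points in balls by Mazo and Odlyzko \cite{MO}. Smoothing over a unit cube is the device behind the familiar $1/12$ in bounds on discrete entropy \cite{CT}. The factor $e/2\pi$ arises in the same way for optical intensity channels \cite{LMW}. Closest to our argument is \cite{SWG}, which also interprets the determinant as a volume factor and controls the Euclidean norm of the sampling noise, but decodes Fourier coordinates separately. Volume ratios also appear for permutation channels with fixed alphabets \cite{Feng}. Our converse uses H\"older's inequality in the manner of Arimoto \cite{Ari}.

\section{System Model}

Logarithms are natural, vectors are rows, $\|\cdot\|$ is the Euclidean norm, and $\mathbb{N}=\{0,1,\dots\}$. We often drop the index $n$.

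The model is that of \cite{GSW26}. Let $K=ng_n$ and $N=nr_n$ be positive integers, and put $\mu=r_n/g_n$. The inputs form the set
\begin{equation}
\cX=\Big\{x\in\mathbb{N}^n:\sum_i x_i=K\Big\},\quad |\cX|=\binom{K+n-1}{n-1}.
\end{equation}
The kernel $W=W^{(n)}$ is a row-stochastic $n\times m$ matrix, where $m$ may depend on $n$. Given the input $x$, the output is
\begin{equation}
Y\sim\mathrm{Multinomial}(N,p),\qquad p=xW/K,
\end{equation}
so its mean is $Np=\mu xW$. Let $M^*(\epsilon)$ be the largest size of a code in $\cX$ with maximal error probability at most $\epsilon$. We write
\begin{equation}
\Delta_n=\frac1{2n}\log\det WW^\top,\qquad C_n=\max_j\sum_iW_{ij},
\end{equation}
with $\Delta_n=-\infty$ if $W$ has rank less than $n$, and
\begin{equation}
c_0=\frac12\log\frac{2\pi}{e}=0.4189\ldots
\end{equation}

\section{Capacity Bounds}

We first state the converse, which limits what any general achievability bound can say. Let $J_n$ be the $n\times n$ all-ones matrix.

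\begin{theorem}[Converse for symmetric substitution]\label{thm:conv}
Fix $q,\epsilon\in(0,1)$ and let $W=(1-q)I_n+\frac qnJ_n$. If $r_n\to\infty$ and $\log r_n=o(n)$, then
\begin{equation}\label{eq:conv}
\frac1n\log M^*(\epsilon)\le\frac12\log r_n-c_0+\Delta_n+\frac12\log\frac1q+o(1).
\end{equation}
The same holds for average error probability.
\end{theorem}

The proof is in the Appendix. The main result is the following.

\begin{theorem}[Achievability]\label{thm:ach}
Assume that $g_n\to\infty$, $\log g_n=o(n)$, $r_n=\Theta(g_n)$ and $C_n=o(n)$. Then, for some $\epsilon_n\to0$,
\begin{equation}\label{eq:ach}
\frac1n\log M^*(\epsilon_n)\ge\frac12\log r_n-c_0+\Delta_n-o(1).
\end{equation}
\end{theorem}

Taking $q$ close to $1$ in \eqref{eq:conv} shows that no smaller constant can replace $c_0$, whatever the ratio $r_n/g_n$.

We now compare this with \cite[Thm.~2]{GSW26}. The hypotheses there are
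\begin{itemize}
\item[(H1)] $g_n\to\infty$, $r_n=\Theta(g_n)$, and $n=\Omega(g_n^{1+\zeta})$ for some $\zeta>0$;
\item[(H2)] the column sums of $W$ lie in $[n^{-\eta},C_{\max}]$ for constants $\eta,C_{\max}>0$, and two positive entries of a column differ by a factor of at most $1/\tau_n$, where $-\log\tau_n=o(\sqrt n)$.
\end{itemize}
The stated conclusion is that, with vanishing error probability,
\begin{equation}\label{eq:claim}
\frac1n\log M^*\ge\frac12\log r_n-\Psi\Big(\frac{r_n}{g_n}\Big)+\Delta_n-o(1),
\end{equation}
where $\Psi(\mu)=(1+\mu)\log(1+\mu)-\mu\log\mu$. The function $\Psi$ increases continuously from $0$ to $\infty$, so $\Psi(\mu_0)=c_0$ has a unique solution $\mu_0\approx0.1373$.

\begin{corollary}\label{cor:iff}
Let $g_n,r_n$ satisfy \textup{(H1)}. Then \eqref{eq:claim} holds for every sequence of kernels satisfying \textup{(H2)} if and only if $\liminf r_n/g_n\ge\mu_0$.
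\end{corollary}

\begin{proof}
Let $\mu_*=\liminf r_n/g_n$. Conditions (H1) and (H2) imply the assumptions of Theorem~\ref{thm:ach}. If $\mu_*\ge\mu_0$, then $\Psi(r_n/g_n)\ge c_0-o(1)$, and \eqref{eq:ach} gives \eqref{eq:claim}.

If $\mu_*<\mu_0$, choose $q\in(0,1)$ with $\frac12\log\frac1q<c_0-\Psi(\mu_*)$. The kernel of Theorem~\ref{thm:conv} has unit column sums and satisfies (H2) with $\tau_n=q/n$. Along a subsequence on which $r_n/g_n\to\mu_*$, the bound \eqref{eq:conv} with $\epsilon=\frac12$ contradicts \eqref{eq:claim}.
\end{proof}

\begin{example}
The kernel of Theorem~\ref{thm:conv} is that of \cite[Example~1]{GSW26}, with substitution probability $q(n-1)/n$. Take $q=\frac12$ and $r_n=g_n/100$, with $g_n$ as in \textup{(H1)}. Then \eqref{eq:claim} promises a rate within $\Psi(0.01)<0.057$ of $\frac12\log r_n+\Delta_n$. By \eqref{eq:conv}, every reliable code asymptotically falls short by at least $c_0-\frac12\log2>0.072$.
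\end{example}

Particular kernels can still satisfy \eqref{eq:claim} below $\mu_0$. The identity does, by \cite{GSW25}, and Theorem~\ref{thm:ach} does not recover that fact.

\begin{remark}
The appendix of \cite{GSW26} uses the assertion that noise cannot increase the conditional entropy of the Poisson output given the input. For a doubly stochastic kernel the inequality goes the other way, because the kernel averages the Poisson means and Poisson entropy is concave in the mean. Our counterexample exploits this effect.
\end{remark}

\begin{remark}
For $W=I_n$ and a fixed ratio $r_n/g_n>2\pi$, the rate \eqref{eq:ach} exceeds the term $\frac12\log(eg_n)$ in the converse \cite[Thm.~1]{GSW26}. That term is attributed to counting inputs, but the count gives $\frac1n\log|\cX|=\log(eg_n)+o(1)$, without the factor $\frac12$. There is no conflict with \cite[Thm.~2]{GSW25}, which assumes $r_n\le eg_n$.
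\end{remark}

\section{Application to DNA Storage}

Consider $K$ molecules of length $L=\beta\log K$ over an alphabet $\cA$ with $|\cA|\ge2$. Suppose that each letter is read independently through a fixed kernel $w$. Then $n=|\cA|^L=K^{\beta\log|\cA|}$ and $W=w^{\otimes L}$.

\begin{corollary}[to Theorem~\ref{thm:ach}]\label{cor:dna}
Let $w$ have rank $|\cA|$, let $0<\beta<1/\log|\cA|$, and let $N=\Theta(K)$. Then, with vanishing error probability as $K\to\infty$,
\begin{align}
\frac{\log M^*}{LK^{\beta\log|\cA|}}\ge{}&\frac{1-\beta\log|\cA|}{2\beta}+\frac{\log\det ww^\top}{2|\cA|}\notag\\
&+\frac{\frac12\log(N/K)-c_0-o(1)}{L}.
\end{align}
\end{corollary}

\begin{proof}
The largest column sum $c$ of $w$ is less than $|\cA|$, since a column of ones would force rank one. Hence $C_n=c^L=o(n)$. Also $g_n=K^{1-\beta\log|\cA|}\to\infty$ and $\log g_n=O(\log n)$. Finally, $\det WW^\top=(\det ww^\top)^{Ln/|\cA|}$. Substitute in \eqref{eq:ach} and divide by $L$.
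\end{proof}

The leading terms are those of \cite[Cor.~1]{GSW26}, but the restriction $\beta>2/(3\log|\cA|)$ is no longer needed. The bound is informative when the sum of its first two terms is positive.

\begin{example}
For $|\cA|=4$ and erasure probability $\theta$, the determinant term is $\frac18\log((1-\theta)^2+4\theta^2)+\frac34\log(1-\theta)$, as computed in \cite{GSW26}. Corollary~\ref{cor:dna} applies to every $\theta<1$, whereas \textup{(H2)} requires $\theta\le\frac14$.
\end{example}

\section{Proof of Theorem~\ref{thm:ach}}

We show that the output is close to its mean and that few inputs have their mean close to any given point. Random coding then completes the proof.

\subsection{Concentration of the Sampling Noise}

\begin{lemma}\label{lem:noise}
Let $g\ge1$, let $X$ be uniform on $\cX$, and let $Y$ be the corresponding output. For every $\delta>0$,
\begin{equation}
\Pr\big[\|Y-\mu XW\|^2>(1+\delta)N\big]\le\frac5\delta\sqrt{\frac{C_n}{n}}.
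\end{equation}
\end{lemma}

\begin{proof}
Condition first on $X=x$. Let $S_1,\dots,S_N$ be the observed types, which are i.i.d.\ with law $p=xW/K$. Put $\xi_t=e_{S_t}-p$, where $e_j$ is the $j$th unit vector. Then $Y-Np=\sum_t\xi_t$, and $\|\xi_t\|^2\le1+\|p\|^2\le1+\|p\|$. Therefore
\begin{equation}
\|Y-Np\|^2-N\le N\|p\|+|U|,\quad U=2\sum_{t<u}\langle\xi_t,\xi_u\rangle.
\end{equation}
The $\xi_t$ are independent and centered, so the terms of $U$ are centered and uncorrelated. The covariance $\Sigma=\diag(p)-p^\top p$ of $\xi_t$ satisfies $0\preceq\Sigma\preceq\diag(p)$, whence
\begin{equation}
\E U^2=2N(N-1)\tr\Sigma^2\le2N^2\|p\|^2.
\end{equation}
By Markov's inequality, the conditional probability of the event in the lemma is at most $(1+\sqrt2)\|p\|/\delta$.

It remains to average over $X$. By Cauchy--Schwarz,
\begin{equation}
\|xW\|^2\le\sum_jC_n\sum_ix_i^2W_{ij}=C_n\|x\|^2.
\end{equation}
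The sum $\sum_{x\in\cX}\binom{x_i}2$ is the coefficient of $z^K$ in $z^2(1-z)^{-n-2}$, namely $\binom{K+n-1}{n+1}$. Dividing by $|\cX|$ gives
\begin{equation}
\E X_i^2=\frac{2K(K-1)}{n(n+1)}+g\le3g^2.
\end{equation}
Thus $\E\|p\|^2\le3C_n/n$. The lemma follows from $\E\|p\|\le(\E\|p\|^2)^{1/2}$ and $(1+\sqrt2)\sqrt3<5$.
\end{proof}

\subsection{The Determinant Penalty}

\begin{lemma}\label{lem:count}
Let $W$ have rank $n$, let $v>0$, and put $\sigma^2=v+\mu^2/12$. For every $y\in\mathbb{R}^m$, the number of $x\in\mathbb{Z}^n$ with $\|y-\mu xW\|^2\le nv$ is at most
\begin{equation}\label{eq:B}
B=\frac{(2\pi e\sigma^2)^{n/2}}{\mu^n\sqrt{\det WW^\top}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $f(z)=\exp(-\|y-\mu zW\|^2/(2\sigma^2))$ for $z\in\mathbb{R}^n$. Projecting $y$ onto the row space of $W$ can only increase $f$, and makes $f$ a Gaussian function with maximum $1$. Hence
\begin{equation}
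\int_{\mathbb{R}^n}f\le\frac{(2\pi\sigma^2)^{n/2}}{\mu^n\sqrt{\det WW^\top}}=e^{-n/2}B.
\end{equation}
Let $x$ be one of the points being counted, and let $V$ be uniform on $[-\frac12,\frac12]^n$. Each row of $W$ has norm at most $1$, so
\begin{align}
\E\|y-\mu(x+V)W\|^2&=\|y-\mu xW\|^2+\frac{\mu^2}{12}\sum_{i,j}W_{ij}^2\notag\\
&\le n\sigma^2.
\end{align}
By Jensen's inequality, the integral of $f$ over the unit cube centered at $x$ is at least $e^{-n/2}$. These cubes have disjoint interiors, so there are at most $B$ of them.
\end{proof}

\subsection{Random Coding}

If $W$ has rank less than $n$, there is nothing to prove. Otherwise take $n$ large enough that $g\ge1$, and set $\delta=(C_n/n)^{1/4}\to0$. Let $B$ be given by \eqref{eq:B} with $v=(1+\delta)r$.

Draw $M=\lceil|\cX|/(nB)\rceil$ codewords independently and uniformly from $\cX$. The decoder looks for a unique codeword $x$ with
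\begin{equation}
\|Y-\mu xW\|^2\le(1+\delta)N.
\end{equation}
By Lemma~\ref{lem:noise}, the transmitted codeword fails this test with probability at most $5\delta$. Every other codeword is independent of $Y$, so by Lemma~\ref{lem:count} it passes with probability at most $B/|\cX|$. Some code therefore has average error probability at most
\begin{equation}
5\delta+(M-1)B/|\cX|\le5\delta+1/n.
\end{equation}
Keeping its best $\lceil M/2\rceil$ codewords gives
\begin{equation}
M^*(\epsilon_n)\ge\frac{|\cX|}{2nB},\qquad\epsilon_n=10\delta+\frac2n\to0.
\end{equation}
Since $n!\le e\sqrt n\,(n/e)^n$, we have $|\cX|\ge K^{n-1}/(n-1)!\ge(eg)^{n-1}/\sqrt n$. Using $g\mu=r$, we obtain
\begin{align}
\frac1n\log M^*(\epsilon_n)\ge{}&\log(er)-\frac12\log(2\pi e\sigma^2)+\Delta_n\notag\\
&-\frac1n\log(2en^{3/2}g).
\end{align}
The last term is $o(1)$ because $\log g=o(n)$. Moreover,
\begin{equation}
\sigma^2=r\Big(1+\delta+\frac{r}{12g^2}\Big)=r(1+o(1)).
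\end{equation}
As $\log(er)-\frac12\log(2\pi er)=\frac12\log r-c_0$, this is \eqref{eq:ach}. \hfill$\square$

\section{Conclusion}

The determinant penalty is the covolume of the lattice of mean outputs, and a count of lattice points suffices to derive it. Under the assumptions of Theorem~\ref{thm:ach}, the smallest additional loss that is valid for all kernels is $\frac12\log(2\pi/e)$. Consequently, the bound stated in \cite{GSW26} holds for all kernels considered there exactly when $\liminf r_n/g_n\ge\mu_0$. For an individual kernel our bound need not be tight. In particular, we have not determined the optimal leading coefficient for DNA storage with a given sequencing channel.

\begin{thebibliography}{99}

\bibitem{SH} I.~Shomorony and R.~Heckel, ``Information-theoretic foundations of DNA data storage,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~19, no.~1, pp.~1--106, 2022.

\bibitem{GSW25} Y.~Gerzon, I.~Shomorony, and N.~Weinberger, ``Capacity of frequency-based channels: Encoding information in molecular concentrations,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, no.~8, pp.~5788--5808, 2025. Theorem numbers follow arXiv:2405.07785.

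\bibitem{TWG25} R.~Tamir, N.~Weinberger, and A.~Guill\'en i F\`abregas, ``DNA storage in the short molecule regime,'' arXiv:2511.14284, 2025.

\bibitem{GSW26} Y.~Gerzon, I.~Shomorony, and N.~Weinberger, ``On the capacity of noisy frequency-based channels,'' arXiv:2601.10329, 2026.

\bibitem{TWG26} R.~Tamir, N.~Weinberger, and A.~Guill\'en i F\`abregas, ``Concatenated codes for short-molecule DNA storage with sequencing channels of positive zero-undetected-error capacity,'' arXiv:2602.12800, 2026.

\bibitem{SWG} B.-Y.~Su, H.-P.~Wang, and V.~Guruswami, ``Frequency coding over noisy sampling,'' arXiv:2608.00539, 2026.

\bibitem{Lap} A.~Lapidoth, ``Nearest neighbor decoding for additive non-Gaussian noise channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~5, pp.~1520--1529, 1996.

\bibitem{MO} J.~E.~Mazo and A.~M.~Odlyzko, ``Lattice points in high-dimensional spheres,'' \emph{Monatsh. Math.}, vol.~110, pp.~47--61, 1990.

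\bibitem{CT} T.~M.~Cover and J.~A.~Thomas, \emph{Elements of Information Theory}. Wiley, 1991.

\bibitem{LMW} A.~Lapidoth, S.~M.~Moser, and M.~A.~Wigger, ``On the capacity of free-space optical intensity channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~10, pp.~4449--4461, 2009.

\bibitem{Feng} L.~Feng, X.~Li, G.~Lv, and Y.~Jin, ``New channel coding lower bounds for noisy permutation channels,'' arXiv:2412.06497, 2024.

\bibitem{Ari} S.~Arimoto, ``On the converse to the coding theorem for discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~3, pp.~357--359, 1973.

\end{thebibliography}

\appendices
\section{Proof of Theorem~\ref{thm:conv}}

Put $a=1-q$. The eigenvalues of $W$ are $1$ and $a$, the latter with multiplicity $n-1$, so $\Delta_n\to\log a$. For an input $x$, let $P_x$ be the output law and $\lambda_j=qr+a\mu x_j$ the mean of $Y_j$. Then
\begin{equation}\label{eq:means}
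\lambda_j\ge qr,\qquad\sum_j(\lambda_j-qr)=anr.
\end{equation}
We show that all output laws essentially live on one small set, while each of them is spread over many points.

\subsection{A Common Set of Outputs}

Define $\rho(u)=u/(ar)$ for $u\ge0$ and $\rho(u)=|u|/r^{3/4}$ for $u<0$, and let
\begin{equation}
T=\Big\{y\in\mathbb{N}^n:\sum_j\rho(y_j-qr)\le n(1+r^{-1/8})\Big\}.
\end{equation}
For large $n$, the function $\rho$ is $r^{-3/4}$-Lipschitz. By \eqref{eq:means}, $\sum_j\rho(\lambda_j-qr)=n$. Also $\E\sum_j|Y_j-\lambda_j|\le\sum_j\sqrt{\lambda_j}\le n\sqrt r$. Markov's inequality gives
\begin{equation}\label{eq:PT}
P_x(T)\ge1-r^{-1/8}\quad\text{for all }x\in\cX.
\end{equation}
Comparison with an integral gives $\sum_ke^{-\rho(k-qr)}\le ar+r^{3/4}+2$. Summing $\prod_je^{-\rho(y_j-qr)}$ over $y\in T$, we get $|T|\le e^{n(1+r^{-1/8})}(ar+r^{3/4}+2)^n$, and so
\begin{equation}\label{eq:T}
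\frac1n\log|T|\le\log(ear)+o(1).
\end{equation}

\subsection{Spread of the Output Laws}

Let $\pi_\lambda$ be the Poisson mass function of mean $\lambda$, and $\varphi$ the standard normal density. We use the local limit theorem
\begin{equation}
\sup_k\Big|\sqrt\lambda\,\pi_\lambda(k)-\varphi\Big(\frac{k-\lambda}{\sqrt\lambda}\Big)\Big|\to0\quad(\lambda\to\infty).
\end{equation}
It follows from Fourier inversion and dominated convergence, since the standardized characteristic function tends to $e^{-t^2/2}$ and has modulus at most $e^{-2t^2/\pi^2}$ for $|t|\le\pi\sqrt\lambda$.

Fix $s\in(0,1]$ and let $Z\sim\pi_\lambda$. By the local and central limit theorems, as $\lambda\to\infty$,
\begin{align}
\lambda^{s/2}\sum_k\pi_\lambda(k)^{1+s}&=\E\big[(\sqrt\lambda\,\pi_\lambda(Z))^s\big]\notag\\
&\to\int\varphi^{1+s}=\frac{(2\pi)^{-s/2}}{\sqrt{1+s}}.\label{eq:renyi}
\end{align}
On its support, $P_x(y)=\prod_j\pi_{\lambda_j}(y_j)/\pi_N(N)$, and $\pi_N(N)\ge1/(e\sqrt N)$. Let $\Gamma=\max_x\sum_yP_x(y)^{1+s}$. Since every $\lambda_j\ge qr\to\infty$ and $\log N=o(n)$, \eqref{eq:renyi} gives
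\begin{equation}\label{eq:Gamma}
\frac1n\log\Gamma\le-\frac s2\log(2\pi qr)-\frac12\log(1+s)+o(1).
\end{equation}

\subsection{Bounding the Code Size}

Take a code $x(1),\dots,x(M)$ with disjoint decoding regions $D_1,\dots,D_M$ and average error probability at most $\epsilon$. There are at most $|T|$ pairs $(i,y)$ with $y\in D_i\cap T$. By \eqref{eq:PT} and H\"older's inequality over these pairs,
\begin{align}
M(1-\epsilon-r^{-1/8})&\le\sum_i\sum_{y\in D_i\cap T}P_{x(i)}(y)\notag\\
&\le|T|^{s/(1+s)}(M\Gamma)^{1/(1+s)}.
\end{align}
Hence $\log M\le\log|T|+s^{-1}\log\Gamma+O(1)$ for fixed $s$. By \eqref{eq:T} and \eqref{eq:Gamma}, uniformly over such codes,
\begin{align}
&\limsup_{n\to\infty}\Big(\frac1n\log M-\frac12\log r\Big)\notag\\
&\qquad\le\log(ea)-\frac12\log(2\pi q)-\frac{\log(1+s)}{2s}.
\end{align}
As $s\to0$, the right side tends to $\log a-c_0+\frac12\log\frac1q$. Since $\Delta_n\to\log a$, this proves \eqref{eq:conv}. \hfill$\square$

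\end{document}
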